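\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\mathbf e}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\hU}{\widehat U}
\newcommand{\cmin}{c_{\min}}
\newcommand{\mo}{\mu^\circ}
\newcommand{\po}{\pi^\circ}
\newcommand{\go}{g^\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{sp}
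\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{\textbf{Actor-critic is implicitly\\an interior-point method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We identify the policy selected by plain actor-critic (a softmax actor, an averaged TD critic,
one trajectory, no regularization or exploration) when it runs indefinitely with fixed
parameters. The selection is made by the critic, and it does not maximize entropy.
If rewards are negative, the error left by finite TD training acts as a logarithmic barrier on
state-action frequencies. In every communicating tabular MDP, with discount close enough to one,
from any initial policy and after polynomially many steps, all of these frequencies are with high
probability within a factor $e^{\pm\epsilon}$ of the minimizer of a Karmarkar potential.
An explicit formula converts the training budget of the critic into a point on the central path
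of the MDP's linear program, and this path ends at the analytic center of the optimal face.
If rewards are positive, the barrier changes sign, and the method almost surely collapses to
deterministic behavior. The main tool is a pathwise analysis of TD which needs no mixing:
either the critic's residual is large enough to force progress, or it certifies that all
hitting times are small.
\end{abstract}

\section{Overview}\label{sec:overview}

A Markov decision process (MDP) can have many optimal policies, and it has many more nearly
optimal ones. Which of them does a learning method prefer? For gradient descent on separable
classification problems, the analogous question has an exact answer, the maximum margin
predictor \citep{soudry}. In reinforcement learning the answer also governs exploration,
since the preferred policy collects all future data.

\citet{hjt} took up this question for an actor-critic method with no regularization,
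projections, resets, or exploration. Assuming that some optimal policy is irreducible, they
proved a \emph{weak} implicit bias: the iterates remain in a Kullback-Leibler (KL) ball around
the maximum entropy optimal policy. Later work found \emph{strong} implicit biases, meaning
exact limits, for explicitly regularized updates \citep{llz} and for exact gradient flow
\citep{muller}. These limits also maximize a form of Shannon entropy.

In all of these results the critic is exact, or its accuracy increases with the number of actor
steps. It is more common to give the critic a fixed budget and let the actor keep going. A small
systematic error in the critic then acts for an unlimited time, and among equally good policies
there is no reward signal to oppose it.

\textbf{Contribution.}
This work computes that error and its long-run effect, for the same algorithm that
\citet{hjt} studied (cf.\ Algorithm~\ref{alg}). With negative rewards, the method finds and stays
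near an explicit point on the central path of the linear program of the MDP
(cf.\ Theorem~\ref{thm:main}). The analysis has three parts.

\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{The critic supplies a logarithmic barrier.}
Temporal-difference learning (TD), started at zero and averaged, evaluates a modified reward.
The modification is inversely proportional to the frequency of each state-action pair.
We find its coefficient in closed form, and show that it pulls the actor towards a single
policy which does not depend on the initialization.

\item \textbf{The critic's residual controls hitting times.}
The preceding description fails for policies whose chains move slowly, and the uniform initial
policy can already be exponentially slow. We show that on such policies the Bellman residual of
the critic must be large, and that it then pushes the actor in the right direction.
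This gives global convergence with polynomial constants in every communicating MDP.

\item \textbf{The sign of the rewards reverses the bias.}
Adding a constant to all rewards has no effect on exact natural policy gradient, but here it can
turn the barrier from attracting to repelling. With positive rewards, the policy almost surely
loses all of its entropy in every state where it keeps learning
(cf.\ Theorem~\ref{thm:collapse}).
\end{enumerate}

These results are tabular. An extension to linearly independent state features, with
instance-dependent constants, shows how features reweight the barrier
(cf.\ Theorem~\ref{thm:features}).

\subsection{Setting and main results}

The state set $\cS\subset\R^d$ is finite, the actions are $\cA=\{\ve_1,\dots,\ve_k\}$, and
$\cX:=\cS\times\cA$ has $n$ elements. In the \emph{tabular} case, the states are distinct
standard basis vectors. Given $x=(s,a)$, the environment draws a reward and a next state from a
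fixed law, with transition probabilities $p(s'\mid x)$. The discount is $\gamma\in(0,1)$, and
$H:=1/(1-\gamma)$.

\begin{assumption}\label{ass}
The MDP is \emph{communicating} with diameter at most $D\ge1$: for each target state, some
stationary policy reaches it from every state in at most $D$ expected steps \citep{jaksch}.
All rewards have the same sign, and their absolute values lie in $[\cmin,1]$ with $\cmin>0$.
\end{assumption}

The chains may be periodic, and optimal policies may avoid most of the state space.
Any bounded reward can be given either sign by an increasing affine map, which does not change
the control problem. Write $c(x):=\E[\,|r|\mid x\,]$, so that $c$ is a cost when rewards are
negative.

\begin{algorithm}[t]
\caption{Single-trajectory actor-critic \citep{hjt}, run indefinitely.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} actor step size $\theta$; critic iterations $N$ and step size $\eta$;
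weights $W_0\in\R^{d\times k}$ (by default $0$).
\STATE Throughout, $\pi_i(s,a)\propto\exp(s^\top W_ia)$. Start at any $s_{0,0}$, with
$a_{0,0}\sim\pi_0(s_{0,0},\cdot)$.
\FOR{epoch $i=0,1,2,\dots$}
\STATE Extend the trajectory with $\pi_i$ to obtain $(s_{i,j},a_{i,j},r_{i,j})_{j\le N}$.
Triple $(i,N)$ is also triple $(i+1,0)$.
\STATE \textbf{Critic:} set $U_{i,0}:=0$, and for $j<N$,
\[
U_{i,j+1}:=U_{i,j}+\eta\bigl(r_{i,j}+\gamma s_{i,j+1}^\top U_{i,j}a_{i,j+1}
-s_{i,j}^\top U_{i,j}a_{i,j}\bigr)s_{i,j}a_{i,j}^\top .
\]
\STATE \textbf{Actor:} set $W_{i+1}:=W_i+\frac\theta N\sum_{j<N}U_{i,j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The achievable long-run state-action frequencies form the polytope
\[
\cM:=\Bigl\{\mu\in\R_{\ge0}^{\cX}\ :\ \sum_x\mu(x)=1,\quad
\sum_a\mu(s,a)=\sum_x\mu(x)p(s\mid x)\ \text{ for all }s\Bigr\},
\]
and minimizing the average cost $g(\mu):=\ip c\mu$ over $\cM$ is a linear program
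\citep{puterman}. Under Assumption~\ref{ass}, every positive policy $\pi$ is irreducible, and so has
a unique stationary distribution $\mu_\pi\in\cM$, which is positive.
For $\beta\in(0,1)$ and a positive probability vector $w$ on $\cX$, define
\begin{equation}\label{eq:potential}
\Phi(\mu):=\ln g(\mu)-\beta\sum_xw(x)\ln\mu(x).
\end{equation}
Unless stated otherwise, $w\equiv1/n$. With this choice, setting $\beta=1$ would give the
potential of \citet{karmarkar}, divided by $n$.

\begin{lemma}[see also Lemma~\ref{lem:center:full}]\label{lem:center}
Under Assumption~\ref{ass}, $\Phi$ has a unique minimizer $\mo$ over $\cM$. It is the stationary
distribution of a positive policy $\po$. If $w\equiv1/n$, then $\go:=g(\mo)$ and $\mo$ satisfy,
for all $\mu\in\cM$ and $x\in\cX$,
\[
\go-g(\mu)\le\beta,\qquad \mu(x)\le\frac{n}{\beta\cmin}\,\mo(x),\qquad
\mo(x)\ge\frac{\beta\cmin}{2nD}.
\]
\end{lemma}

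Comparing first-order conditions shows that $\mo$ also minimizes
$g(\mu)-\lambda\sum_x\ln\mu(x)$ for $\lambda=\beta\go/n$. That is, it lies on the \emph{central
path} of the linear program. As $\beta\to0$ it therefore converges to the \emph{analytic center}
of the optimal face \citep{megiddo}: the optimal $\mu$ maximizing $\sum_x\ln\mu(x)$, the sum
being over those pairs that are used by some optimal solution.

The main result measures distance to $\mo$ multiplicatively, so it also determines how often
rare actions are tried:
\[
\dist(\pi):=\max_{x\in\cX}\Bigl|\ln\frac{\mu_\pi(x)}{\mo(x)}\Bigr| .
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ for which the following holds. Suppose Assumption~\ref{ass},
with tabular states and negative rewards. Given a critic budget $u\ge1$ and
$\epsilon,\delta\in(0,1/2]$, set
\[
\beta:=\frac{1-e^{-u}}{u},\qquad R:=\frac{nuD}{\cmin},
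\]
and run Algorithm~\ref{alg} from any $W_0$, with any parameters satisfying
\begin{equation}\label{eq:params}
H\ge\frac{CR^8}{\epsilon^2},\qquad N\ge H^9,\qquad \eta=\frac{nuH}{N},\qquad
0<\theta\le\frac{\epsilon^4}{CR^7H^2\ln(H/\delta)}.
\end{equation}
Then
\[
\Pr\bigl[\dist(\pi_i)\le\epsilon\bigr]\ge1-\delta
\qquad\text{for every}\qquad
i\ge\frac{CR^4}{\theta\epsilon^2}\ln\frac1{\min_x\pi_0(x)} .
\]
\end{theorem}

\begin{remark}[Discussion of Theorem~\ref{thm:main}]\label{rem:main}\leavevmode
\begin{enumerate}[leftmargin=2em]
\item \textbf{The limit does not maximize entropy.}
Take two states, two actions, and reward $-1$ everywhere. In the first state the agent may stay
or move, and in the second both actions lead back to the first. The uniform initial policy is
optimal, has maximum entropy, and is a fixed point of exact natural policy gradient.
Here $\cM=\{(1-2z,z,z',z-z'):0\le z'\le z\le 1/2\}$, and $\Phi$ is minimized at $z=3/8$ and
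$z'=3/16$, whatever $\beta$ is. Algorithm~\ref{alg} therefore abandons the uniform policy, and
learns to move with probability close to $3/5$.

\item \textbf{Optimality and exploration.}
By Lemma~\ref{lem:center}, if $\dist(\pi_i)\le\epsilon$, then the average reward of $\pi_i$ is within
$2\epsilon+1/u$ of optimal. At the same time $\pi_i$ covers every other policy:
$\mu\le(6nu/\cmin)\mu_{\pi_i}$ for all $\mu\in\cM$. On the central path, the frequency of a pair
is $\lambda$ divided by its dual slack. This is the \emph{inverse gap weighting} which
\citet{abe} built into a bandit algorithm by design.

\item \textbf{Last iterate, for all time.}
No parameter depends on the length of the run, and the initial policy affects only the
waiting time. By contrast, the limit of exact natural gradient flow depends on where it starts
\citep{muller}.

\item \textbf{Consistency with the KL bound.}
For a run of $t$ epochs, \citet{hjt} take $\eta N=\Theta(t)$ and $\theta t=O(t^{3/16})$.
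At fixed discount the barrier has strength of order $1/(\eta N)$, so their schedule stops long
before one would expect it to matter. The two theorems describe different time scales of one
algorithm.

\item \textbf{Rate.}
From $W_0=0$, the required trajectory length is polynomial in $R$, $1/\epsilon$, and
$\ln(1/\delta)$. The exponents are large and have not been optimized. Methods which only seek a
good value achieve far better dependence on $\epsilon$ (cf.\ Section~\ref{sec:related}).
\end{enumerate}
\end{remark}

Now make the rewards positive. The average in Algorithm~\ref{alg} ignores the last update of each
epoch, so call the visit $(i,j)$ \emph{counted} if $j\le N-2$.

\begin{theorem}\label{thm:collapse}
Suppose Assumption~\ref{ass}, with tabular states and positive rewards.
\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{(Collapse.)} Fix any $\gamma\in(0,1)$, $\theta>0$, $\eta\in(0,1]$, and $N\ge2$.
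Almost surely there is a map $\sigma:\cS\to\cA$ such that $a_{i,j}=\sigma(s_{i,j})$ at all but
finitely many counted visits, and $\pi_i(s,\sigma(s))\to1$ at every state with infinitely many
counted visits. If $W_0=0$, then each $\sigma$, including the worst one, has positive probability
of being followed at all counted visits.
\item \textbf{(Repulsion.)} Take $\beta$ and the parameters as in Theorem~\ref{thm:main}, and suppose
$\dist(\pi_0)>\epsilon$. With probability at least $1-\delta$, simultaneously for all $i$,
\[
\min_x\pi_i(x)\le\exp\Bigl(-\frac{\theta\epsilon^2i}{CR^4}\Bigr).
\]
\end{enumerate}
\end{theorem}

For instance, give the two-state example above reward $+1$ everywhere. It satisfies the
assumptions of \citet{hjt}, and the second part applies with $\epsilon=1/4$. With high
probability, the KL divergence from the maximum entropy optimal policy then grows linearly in $i$.

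Lastly, suppose the states are arbitrary linearly independent vectors, as in overparameterized
and kernel models. Let $G\in\R^{\cX\times\cX}$ be the Gram matrix
$G((s,a),(s',a')):=\ip s{s'}\one[a=a']$.

\begin{theorem}\label{thm:features}
Suppose Assumption~\ref{ass}, with negative rewards and linearly independent states, and suppose
$G^{-1}\one$ is positive. Fix $u>0$, and define $\mo$ using $\beta:=(1-e^{-u})/u$ and
\[
w:=G^{-1}\one/n_G,\qquad\text{where } n_G:=\one^\top G^{-1}\one .
\]
There is a constant $C'$, depending only on the MDP, the features, and $u$, such that if
$\epsilon\in(0,1/2]$, $H\ge C'/\epsilon^2$, $0<\theta\le1/H$, $t\ge C'\ln(1/\epsilon)/\theta$,
$W_0=0$, and $\eta=n_GuH/N$, then $\Pr[\dist(\pi_t)\le\epsilon]\to1$ as $N\to\infty$.
\end{theorem}

The rest of the paper is organized as follows. Related work and notation complete this section.
Section~\ref{sec:actor} shows that the actor approaches $\po$ whenever the critic's residual is either
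large or close to the barrier. Section~\ref{sec:critic} shows that one of these two cases nearly always
occurs, and ends with a sketch of the proof of Theorem~\ref{thm:main}.
Section~\ref{sec:open} lists open problems. All proofs are in the appendices.

\subsection{Further related work}\label{sec:related}

\paragraph{Implicit bias of policy optimization.}
In the tabular case, the actor of Algorithm~\ref{alg} is natural policy gradient \citep{kakade}.
Its analysis through a state-weighted KL divergence goes back to \citet{ekm}, and the idea of using
that divergence to control the chain is due to \citet{hjt}. \citet{llz} add a vanishing entropy
regularizer, and obtain convergence to the maximum entropy optimal policy. \citet{muller} show that
exact natural gradient flow follows the entropy regularization path, and ends at a generalized
maximum entropy policy. In those works the bias comes from the actor, whereas here it comes from
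the critic. The observation that iterate averaging regularizes is known for least squares
\citep{neurosasco}.

\paragraph{Learning from one trajectory.}
\citet{lilan} and \citet{julan} obtain $\widetilde O(\epsilon^{-2})$ sample complexity without explicit
exploration, using other critics, under mixing conditions on the iterates or on an optimal
policy. \citet{hamza} obtain this rate assuming only that some policy is irreducible, and
\citet{lra} study average reward in weakly communicating MDPs. These works concern how quickly a
good value is reached, rather than which policy is selected.

\paragraph{Optimistic initialization and barriers.}
A zero critic is optimistic when rewards are negative. That this helps exploration is classical for
value-based methods \citep{koenig,evendar}, and reward shifting is used for this purpose in deep
reinforcement learning \citep{sun}. The underestimation of rarely seen losses also drives the
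implicit exploration estimator for bandits \citep{neu}. Logarithmic barriers on occupancy measures
have been added explicitly in online learning \citep{llwz}. We know of no earlier result in which TD
produces such a barrier by itself.

\paragraph{Premature commitment.}
\citet{chung} showed that the baseline can decide whether sampled policy gradient methods commit
to a suboptimal action, and \citet{mei} developed a general theory of such commitment.
The first part of Theorem~\ref{thm:collapse} is an instance of this phenomenon, and of monopoly in
strongly reinforced urns \citep{davis}. Its proof is elementary.

\subsection{Notation}

Functions on $\cX$ are column vectors, measures are row vectors, and $|m|$ is the total mass of a
measure $m$. The span of a function is $\spn(f):=\max f-\min f$. A positive policy $\pi$ induces the
irreducible kernel $P_\pi(x,(s',a')):=p(s'\mid x)\pi(s',a')$ on pairs. When $\pi$ is clear, we write
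$P:=P_\pi$, $g:=g(\mu_\pi)$, and $V_f(s):=\sum_a\pi(s,a)f(s,a)$, so that
$Pf(x)=\sum_{s'}p(s'\mid x)V_f(s')$. The \emph{residual} of a function $Q$ is $c+\gamma PQ-Q$.
If $Q$ has residual $b$, then $Q$ is exactly the $Q$ function of $\pi$ for the cost $c-b$.

Let $T=T_\pi$ be one plus the largest expected hitting time of $P$ between two pairs.
Kac's formula gives $\mu_\pi\ge1/T$. If $f-Pf\le1$, then $f(x_j)+j$ is a submartingale along the chain,
so by optional stopping,
\begin{equation}\label{eq:hit}
f-Pf\le1\quad\Longrightarrow\quad\spn(f)\le T-1 .
\end{equation}
In particular, for $f:\cX\to[0,1]$, the Poisson equation $h-Ph=f-\ip{\mu_\pi}f$, which is solvable
by irreducibility, has $\spn(h)\le T-1$.

\section{Barrier tools}\label{sec:actor}

Although $\Phi$ defines the limit, it is awkward as a Lyapunov function, because it depends on
$\mu_\pi$ even when an epoch is far too short to see $\mu_\pi$. We instead track a KL divergence
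centered at $\po$, together with its rate of decrease under a critic $f$:
\[
K(\pi):=\sum_x\mo(x)\ln\frac{\po(x)}{\pi(x)},\qquad
\Gamma_\pi(f):=\ip{\mo}{P_\pi f-f}.
\]
The lemmas of this section allow any weights $w$, and take $\pi$ positive. The first collects standard
facts.

\begin{lemma}\label{lem:actor}
If $\pi'(s,a)\propto\pi(s,a)e^{-\theta f(s,a)}$, then $|K(\pi')-K(\pi)|\le\theta\spn(f)$ and
\[
0\le K(\pi')-K(\pi)+\theta\,\Gamma_\pi(f)\le\theta^2\spn(f)^2/8 .
\]
Moreover, if $K(\pi)\le\mo_{\min}/4$, then $\dist(\pi)\le8|\cS|\sqrt{K(\pi)/\mo_{\min}}$.
\end{lemma}

The second gives two ways for $\Gamma_\pi$ to be positive.

\begin{lemma}\label{lem:barrier}
Let $Q$ have residual $b$.
\begin{enumerate}[font=\bfseries,leftmargin=2em]
\item \textbf{(Large residual.)} If $Q\ge0$ and $b\ge0$, then
$\Gamma_\pi(Q)\ge\mo_{\min}\sum_xb(x)-1$.
\item \textbf{(Barrier residual.)} If $|b(x)-\beta g\,w(x)/\mu_\pi(x)|\le\iota$ for all $x$, then
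\[
\Gamma_\pi(Q)\ge\beta(1-\beta)\cmin w_{\min}K(\pi)-2\iota-\spn(Q)/H .
\]
\end{enumerate}
\end{lemma}

\begin{remark}[Why this potential]
When $\iota=0$, the cost evaluated by the critic is
$c-\beta gw/\mu_\pi=g\,\nabla\Phi(\mu_\pi)$. The strength of the barrier is proportional to the
current average cost, because that is how far the critic has to travel from zero.
This is the reason that $\Phi$ contains $\ln g$ in place of $g$.
\end{remark}

\section{Critic tools}\label{sec:critic}

Fix one epoch in the tabular case, condition on its policy $\pi$ and first pair $x_0$, and drop the
index $i$. Let $\ell_j:=|r_j|$ and $U_j(s,a):=|s^\top U_{i,j}a|$. For either sign of the rewards, and
$\eta\le1$,
\begin{equation}\label{eq:td}
U_{j+1}=U_j+\eta\bigl(\ell_j+\gamma U_j(x_{j+1})-U_j(x_j)\bigr)\ve_{x_j},\qquad 0\le U_j\le H .
\end{equation}
Set $\hU:=\frac1N\sum_{j<N}U_j$ and $\tau:=\eta N=nuH$.

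An informal calculation shows where the barrier comes from. If the chain is fast, then TD follows
the flow $\dot q=\diag(\mu_\pi)(c+\gamma Pq-q)$ from $q=0$ for time $\tau$. Integrating this equation
shows that the time average of $q$ has residual $b(x)=q_\tau(x)/(\tau\mu_\pi(x))$. When $H$ is large,
$q_\tau$ is nearly constant, and so $b$ is nearly proportional to $1/\mu_\pi$.

To remove the hypothesis that the chain is fast, keep the realized order of the updates, and discard
only the noise in their targets. Starting from $q_0:=0$, define
\[
\rho_j:=c+\gamma Pq_j-q_j,\qquad q_{j+1}:=q_j+\eta\rho_j(x_j)\ve_{x_j},\qquad
Q:=\frac1N\sum_{j<N}q_j,\qquad b:=\frac1N\sum_{j<N}\rho_j ,
\]
so that $b$ is the residual of $Q$. The role of the stationary distribution is played by one measure
for each pair $x$, which weights the trajectory by the current residual at $x$:
\[
m_x(y):=\frac1N\sum_{j<N}\rho_j(x)\one[x_j=y].
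\]
Directly from the definitions,
\begin{equation}\label{eq:mx}
|m_x|=b(x)\qquad\text{and}\qquad m_x(x)=q_N(x)/\tau .
\end{equation}
These measures are nearly invariant, however slow the chain is.

\begin{lemma}\label{lem:path}
Suppose Assumption~\ref{ass} and \eqref{eq:params}, and let $\xi:=1/(4nH)$. Always
$0\le q_j\le q_{j+1}\le H$ and $0\le\rho_j\le H$. With probability at least $1-1/N$, for all $x\in\cX$
and $J\le N$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $\|U_J-q_J\|_\infty\le\xi$;
\item $\|m_xP-m_x\|_1\le\xi$;
\item $\bigl|\frac1\tau\sum_yq_J(y)-\frac1N\sum_{j<J}\bigl(\ell_j-q_j(x_j)/H\bigr)\bigr|\le3\xi$;
\item $\bigl|\frac1N\sum_{j<J}(\ell_j-g)\bigr|\le T\xi$.
\end{enumerate}
\end{lemma}

Only the last item involves $T$, which at this point could be arbitrarily large.
The next lemma, which is deterministic, bounds it.

\begin{lemma}\label{lem:dichotomy}
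On the event of Lemma~\ref{lem:path}, either $\sum_xb(x)>8R$, or else
\[
T\le1537R^2,\qquad\spn(Q)\le T,\qquad
\max_x\Bigl|b(x)-\frac{\beta g}{n\mu_\pi(x)}\Bigr|\le\frac{7T^2}{H}.
\]
\end{lemma}

The argument runs as follows. Suppose the residual is small. By \eqref{eq:mx}, any pair at which $Q$ is
large receives a noticeable share of a nearly invariant measure, and this prevents $Q$ from being much
larger there than its average over actions. In a communicating MDP it follows that $Q$ is nearly
constant. Since $Q$ is of order $H$ somewhere, it is of order $H$ everywhere. Applying \eqref{eq:mx} again
gives a nearly invariant measure which is noticeable on \emph{every} pair, and this bounds all hitting
times. The informal calculation can then be made rigorous.

Theorem~\ref{thm:main} follows by matching the two cases of Lemma~\ref{lem:dichotomy} with the two cases of
Lemma~\ref{lem:barrier}. Together they show that $K(\pi_i)$ decreases in expectation at every policy outside
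a small ball around $\po$. Its increments are bounded, so an exponential moment of $K(\pi_i)$ stays
bounded for all time. No union bound over epochs is needed, because the method recovers from any
policy that a bad epoch may produce. With positive rewards the drift has the opposite sign, which
gives the second part of Theorem~\ref{thm:collapse}.

\section{Discussion and open problems}\label{sec:open}

The error of a critic is usually treated as a quantity to be bounded. For Algorithm~\ref{alg} it has
an exact form, and this form determines the long-run behavior of the method. Several questions remain.

\paragraph{Fixed discount.}
Theorem~\ref{thm:main} needs $H$ to be large relative to the critic budget $u$. For fixed $\gamma$, the
residual depends on stationary frequencies while the actor discounts it, and we do not know whether
there is a potential, or a unique limit.

\paragraph{Fewer features than states.}
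Theorem~\ref{thm:features} needs linear independence and $G^{-1}\one>0$, and its constants are not
shown to be polynomial, since TD with features is not monotone. What is selected when some weights
are negative, or in a general linear MDP?

\paragraph{Following the path.}
Interior-point methods decrease the barrier parameter gradually. Here that corresponds to increasing
$u$ and $H$ during the run. How fast can this be done?

\appendix

\section{Background proof: the point $\mo$}

\begin{lemma}\label{lem:center:full}
Under Assumption~\ref{ass}, for any $\beta$ and $w$, the potential $\Phi$ has a unique minimizer $\mo$,
which is positive. Every $\mu\in\cM$ satisfies, with $\phi:=\mu/\mo$,
\begin{equation}\label{eq:foc}
g(\mu)-\go=\beta\go\bigl(\ip w\phi-1\bigr).
\end{equation}
If $\mu$ is positive, then also
\begin{equation}\label{eq:mono}
g(\mu)-\go+\beta g(\mu)\bigl(\ip w{1/\phi}-1\bigr)\ \ge\ \beta(1-\beta)\go\,\ip w{\phi+1/\phi-2}.
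\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemmas~\ref{lem:center} and~\ref{lem:center:full}]
The compact set $\cM$ contains a positive point. Since $g\ge\cmin$, the potential tends to infinity
as any coordinate tends to zero. Hence a positive minimizer $\mo$ exists. It lies in the relative
interior of $\cM$, so $\ip{\nabla\Phi(\mo)}{\mu-\mo}=0$ for every $\mu\in\cM$, which is \eqref{eq:foc}.

For positive $\mu$, let $y:=\ip w\phi-1$ and $z:=\ip w{1/\phi}-1$. By Cauchy-Schwarz,
$(1+y)(1+z)\ge1$, meaning $yz\ge-(y+z)$. By \eqref{eq:foc}, $g(\mu)=\go(1+\beta y)$, so the left side of
\eqref{eq:mono} equals
\[
\beta\go(y+z+\beta yz)\ge\beta(1-\beta)\go(y+z),
\]
as claimed. If $\mu$ is another minimizer, then \eqref{eq:foc} with the roles of $\mu$ and $\mo$
exchanged says that the left side of \eqref{eq:mono} is zero. This forces $\phi\equiv1$, and proves
uniqueness. The constraints of $\cM$ say that $\mo$ is stationary for
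$\po(s,a):=\mo(s,a)/\sum_{a'}\mo(s,a')$.

Now let $w\equiv1/n$. Since $\phi\ge0$, \eqref{eq:foc} gives $\go-g(\mu)\le\beta\go\le\beta$. It also gives
\[
\frac{\phi(x)}n\le\ip w\phi=1-\frac1\beta+\frac{g(\mu)}{\beta\go}\le\frac1{\beta\cmin}.
\]
Finally, given $x=(s,a)$, consider the policy which plays $a$ at $s$, and elsewhere heads to $s$ in at
most $D$ expected steps. Its mean return time to $x$ is at most $1+D$, so it has a stationary
distribution $\mu\in\cM$ with $\mu(x)\ge1/(2D)$. The previous display then gives the lower bound
on $\mo(x)$.
\end{proof}

\section{Barrier proofs}

Write $\mo(s):=\sum_a\mo(s,a)$.

\begin{proof}[Proof of Lemma~\ref{lem:actor}]
With $Z_s:=\sum_a\pi(s,a)e^{-\theta f(s,a)}$,
\[
K(\pi')-K(\pi)=\sum_{s,a}\mo(s,a)\bigl(\theta f(s,a)+\ln Z_s\bigr),
\]
and each parenthesis is at most $\theta\spn(f)$ in absolute value. By Jensen's inequality and
Hoeffding's lemma, $0\le\ln Z_s+\theta V_f(s)\le\theta^2\spn(f)^2/8$. Since $\mo\in\cM$, we have
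$\sum_s\mo(s)V_f(s)=\ip\mo{Pf}$, and the displayed inequalities of the lemma follow.

For the last claim, KL divergence dominates squared Hellinger distance in each state, so
\[
\mo(x)\Bigl(\sqrt{\pi(x)/\po(x)}-1\Bigr)^2\le K(\pi)\qquad\text{for all }x.
\]
As $|\ln(1+v)|\le2|v|$ for $|v|\le1/2$, it follows that
$|\ln(\pi/\po)|\le\iota:=4\sqrt{K(\pi)/\mo_{\min}}$. The transition probabilities of the two chains on
$\cS$ thus agree within a factor $e^{\iota}$. We conclude with the entrywise perturbation bound of
\citet{ocinneide}, which can be seen as follows. By the Markov chain tree theorem \citep{tree}, the
stationary mass of $s$ is proportional to a sum, over spanning trees directed towards $s$, of products
of $|\cS|-1$ transition probabilities. The stationary distributions on $\cS$ therefore agree within a
factor $e^{2(|\cS|-1)\iota}$, and $\dist(\pi)\le2|\cS|\iota$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
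By the definition of the residual, $PQ-Q=b-c+PQ/H$. Integrating against $\mo$,
\[
\Gamma_\pi(Q)=\ip\mo b-\go+\ip\mo{PQ}/H,
\]
which gives the first part, since $\go\le1$. Integrating against $\mu_\pi$ gives zero, and subtracting,
\begin{align*}
\Gamma_\pi(Q)&=g-\go+\ip{\mo-\mu_\pi}b+\ip{\mo-\mu_\pi}{PQ}/H\\
&\ge g-\go+\beta g\bigl(\ip w{1/\phi}-1\bigr)-2\iota-\spn(Q)/H,
\end{align*}
where $\phi:=\mu_\pi/\mo$. By \eqref{eq:mono}, it remains to check that
$K(\pi)\le\sum_x(\phi+1/\phi-2)(x)$. The chain rule for KL divergence, $\ip\mo\phi=1$, and
$\ln(1/\phi)\le1/\phi-1$ give
\[
K(\pi)\le\ip\mo{\ln(1/\phi)}\le\ip\mo{\phi+1/\phi-2},
\]
and this suffices because $\mo\le1$ and $\phi+1/\phi\ge2$.
\end{proof}

\section{Critic proofs}

In this section and the next, $C$ is taken large enough for finitely many numerical inequalities to
hold. We use freely that each of $nu$, $D$, and $1/\cmin$ lies between $1$ and $R$, and that
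$H\ge CR^8$. In particular, $\eta\le1$.

\subsection{TD along an arbitrary path}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
We have $\rho_0=c\ge0$ and $\rho_{j+1}=\rho_j+\eta\rho_j(x_j)(\gamma P\ve_{x_j}-\ve_{x_j})$. Since
$\eta\le1$, induction gives $\rho_j\ge0$, and so $q_j$ is nondecreasing. Each update is a convex
combination of numbers in $[0,H]$, so $q_j\le H$ and $\rho_j\le1+\gamma H=H$.

Let $h$ solve $h-Ph=c-g$. The following are martingale differences for the filtration generated by
$(x_0,\ell_0,\dots,\ell_{j-1},x_j)$, one sequence for each choice of $x,y\in\cX$:
\begin{align*}
X_j^x&:=\bigl(\ell_j+\gamma U_j(x_{j+1})-c(x_j)-\gamma PU_j(x_j)\bigr)\one[x_j=x],&|X_j^x|&\le H,\\
Y_j^{x,y}&:=\rho_j(x)\bigl(P(x_j,y)-\one[x_{j+1}=y]\bigr),&|Y_j^{x,y}|&\le H,\\
Z_j&:=\ell_j+h(x_{j+1})-c(x_j)-Ph(x_j),&|Z_j|&\le T.
\end{align*}
(The reward at $x_0$ is not used in the previous epoch, so we do not condition on it.)
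Let $\omega:=2\sqrt{\ln N/N}$. By the maximal form of Azuma's inequality, except with probability
$2(n^2+n+1)/N^2\le1/N$, every partial sum of each sequence is at most $N\omega$ times the
corresponding bound in absolute value. Work on this event. Since $N\ge H^9$ and
$n^2u\le R^2\le H^{1/4}$,
\begin{equation}\label{eq:omega}
3\tau H^2\omega\le\frac{18nu\sqrt{\ln H}}{H^{3/2}}\le\xi .
\end{equation}

\emph{(a)} Let $M_J(x):=\eta\sum_{j<J}X_j^x$, so that $\|M_J\|_\infty\le\zeta:=\tau H\omega$, and let
$\Delta_j:=U_j-q_j-M_j$. Only coordinate $x_j$ changes at step $j$, and
\[
\Delta_{j+1}(x_j)=(1-\eta)\Delta_j(x_j)+\eta\bigl(\gamma P\Delta_j+\gamma PM_j-M_j\bigr)(x_j).
\]
If $\|\Delta_j\|_\infty\le2H\zeta$, then the right side is at most
$(1-\eta)2H\zeta+\eta(2\gamma H\zeta+2\zeta)=2H\zeta$ in absolute value. By induction,
$\|U_J-q_J\|_\infty\le3H\zeta\le\xi$.

\emph{(b)} Write
\[
N(m_xP-m_x)(y)=\sum_{j<N}Y_j^{x,y}+\sum_{j<N}\rho_j(x)\bigl(\one[x_{j+1}=y]-\one[x_j=y]\bigr).
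\]
The sequence $j\mapsto\rho_j(x)$ is a difference of two nondecreasing sequences in $[0,H]$, so its total
variation is at most $2H$. By summation by parts, the second sum has $\ell_1$ norm over $y$ at most
$4H$. Therefore $\|m_xP-m_x\|_1\le nH\omega+4H/N\le\xi$ by \eqref{eq:omega}.

\emph{(c)} Summing \eqref{eq:td} over coordinates and steps,
\[
\frac1\tau\sum_yU_J(y)=\frac1N\sum_{j<J}\bigl(\ell_j+\gamma U_j(x_{j+1})-U_j(x_j)\bigr).
\]
Replacing $U_j(x_{j+1})$ by $U_{j+1}(x_{j+1})$ changes the right side by at most $\eta H$. After shifting
the index, it becomes $\frac1N\sum_{j<J}(\ell_j-U_j(x_j)/H)$, plus a boundary term of size at most $H/N$.
By \eqref{eq:omega}, $\eta H+H/N\le\xi$. By (a), replacing $U$ with $q$ on both sides costs at most
$n\xi/\tau+\xi/H\le2\xi$.

\emph{(d)} Since $\ell_j-g=Z_j+h(x_j)-h(x_{j+1})$, the quantity in question is at most
$T\omega+T/N\le T\xi$.
\end{proof}

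\subsection{From residuals to hitting times}

The next lemma bounds the span of a function by two one-sided local quantities, and bounds those
quantities using any nearly invariant measure.

\begin{lemma}\label{lem:span}
Suppose $f-Pf\le1$. Define $e_f:=1+Pf-f\ge0$ and $A_f(s,a):=f(s,a)-V_f(s)$. Then
\[
\spn(f)\le2D\bigl(\max A_f+\max e_f\bigr).
\]
Moreover, every measure $m\ge0$ and every pair $x$ satisfy
\[
m(x)\max\{A_f(x),e_f(x)\}\le|m|+2\|mP-m\|_1\spn(f).
\]
\end{lemma}

\begin{proof}
Note that $\max A_f\ge0$, and let $\alpha:=\max A_f+\max e_f$. For every $x=(s,a)$,
\[
\sum_{s'}p(s'\mid x)V_f(s')-V_f(s)=e_f(x)-1+A_f(x)\le\alpha .
\]
Thus $V_f(s_j)-\alpha j$ is a supermartingale under \emph{every} policy. Apply optional stopping to a
policy which goes from a minimizer of $V_f$ to a maximizer in at most $D$ expected steps. This gives
$\spn(V_f)\le D\alpha$. Since $f=1+Pf-e_f$, we get $\spn(f)\le D\alpha+\max e_f\le2D\alpha$.

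For the second claim, let $\iota:=\|mP-m\|_1$. The measure $mP-m$ has total mass zero, so
\[
m(x)e_f(x)\le\ip m{e_f}=|m|+\ip{mP-m}f\le|m|+\iota\spn(f).
\]
Next, suppose $x=(s,a)$ has $A_f(x)>0$, and let $F:=(f-V_f(s))_+$. For every state $s'$,
\[
V_F(s')\ge\bigl(V_f(s')-V_f(s)\bigr)_++\one[s'=s]\,\pi(x)A_f(x):
\]
for $s'\ne s$ this is Jensen's inequality, and for $s'=s$ the right side is one term of the left.
Average over $s'\sim p(\cdot\mid y)$, and use Jensen's inequality and $Pf\ge f-1$:
\[
PF(y)\ge\bigl(Pf(y)-V_f(s)\bigr)_++P(y,x)A_f(x)\ge F(y)-1+P(y,x)A_f(x).
\]
Integrating against $m$ gives $(mP)(x)A_f(x)\le|m|+\iota\spn(f)$. Finally, $m(x)\le(mP)(x)+\iota$ and
$A_f(x)\le\spn(f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Suppose $\sum_xb(x)\le8R$. Since $\rho_j\ge0$ and $q_j\ge0$, each $q_j$ satisfies $q_j-Pq_j\le1$, and so
does $Q$.

\paragraph{$Q$ is nearly constant.}
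We have $e_Q=1-c+b+PQ/H\le10R$ and $A_Q\le Q\le q_N$. If $A_Q(x)>0$, then Lemma~\ref{lem:span} with the
measure $m_x$, together with \eqref{eq:mx} and item (b), gives
\[
\frac{A_Q(x)^2}\tau\le m_x(x)A_Q(x)\le b(x)+2\xi H\le9R .
\]
Using Lemma~\ref{lem:span} again, and $D^2nu\le\cmin^2R^2$,
\[
\spn(Q)\le2D\bigl(3\sqrt{R\tau}+10R\bigr)\le8D\sqrt{R\tau}\le8\cmin R^{3/2}\sqrt H\le\frac{\cmin H}{24}.
\]

\paragraph{$Q$ is large everywhere.}
Let $J:=\lfloor N/2\rfloor$ and $v:=\max q_J$. Since $n/\tau\le1/H$ and $q_j\le v$ for $j\le J$, item (c) gives
\[
\frac vH+\frac v{2H}\ge\frac{\cmin}3-3\xi\ge\frac{\cmin}4 .
\]
By monotonicity $Q\ge q_J/2$, so $\max Q\ge\cmin H/12$. The previous step then gives
$q_N\ge Q\ge\cmin H/24$ at every pair.

\paragraph{Hitting times are small.}
Let $m:=\sum_xm_x$. Then $|m|\le8R$ and $\|mP-m\|_1\le1/(4H)$, and by \eqref{eq:mx} every pair has
\[
m(x)\ge\frac{q_N(x)}\tau\ge\frac{\cmin}{24nu}=\frac D{24R}.
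\]
Fix a target pair, and let $f(x)$ be the expected time to hit it from $x$. This function is finite, vanishes
at the target, and satisfies $f-Pf\le1$. By both parts of Lemma~\ref{lem:span},
\[
\spn(f)\le4D\cdot\frac{24R}D\Bigl(8R+\frac{\spn(f)}{2H}\Bigr)\le768R^2+\frac{\spn(f)}2 .
\]
Hence $T\le1537R^2$. By \eqref{eq:hit}, $Q$ and all of the $q_j$ have span at most $T$.

\paragraph{The height of the last iterate.}
Let $y_j:=\sum_xq_j(x)/(nH)$, so that $|q_j(x)/H-y_j|\le T/H$ for every $x$. Multiplying items (c) and (d)
by $u$,
\[
y_J=\frac uN\sum_{j<J}(g-y_j)+E_J,\qquad\text{where }
|E_J|\le u\Bigl(3\xi+T\xi+\frac TH\Bigr)\le\frac{2uT}H .
\]
The sequence $z_j:=y_j-E_j$ starts at zero and obeys
$z_{j+1}=(1-\frac uN)z_j+\frac uN(g-E_j)$. So $z_N$ is within $2uT/H$ of $g(1-(1-u/N)^N)$. Since also
$|(1-u/N)^N-e^{-u}|\le u^2/N\le uT/H$, we obtain
\[
\Bigl|\frac{q_N(x)}H-g(1-e^{-u})\Bigr|\le\frac{6uT}H,\qquad\text{that is,}\qquad
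\Bigl|m_x(x)-\frac{\beta g}n\Bigr|\le\frac{6T}{nH}.
\]

\paragraph{The barrier.}
Let $h$ solve $h-Ph=\ve_x-\mu_\pi(x)$. Then
\[
|m_x(x)-b(x)\mu_\pi(x)|=|\ip{m_x-m_xP}h|\le\xi T .
\]
Thus $|b(x)\mu_\pi(x)-\beta g/n|\le7T/H$. Dividing by $\mu_\pi(x)\ge1/T$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:collapse}, and~\ref{thm:features}}

Let $\cH_i$ be the history up to and including the pair $x_{i,0}$, and let $K_i:=K(\pi_i)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $u\ge1$ we have $1/(2u)\le\beta\le2/3$. With Lemma~\ref{lem:center}, this gives
\[
\mo_{\min}\ge\frac1{4R},\qquad\frac{\beta(1-\beta)\cmin}n\ge\frac1{6R}.
\]
Define $\kappa:=\epsilon^2/(512R^3)$ and $\Lambda:=\kappa/(12R)$. By Lemma~\ref{lem:actor},
\begin{equation}\label{eq:kappa}
K(\pi)\le2\kappa\quad\Longrightarrow\quad\dist(\pi)\le16R^{3/2}\sqrt{2\kappa}=\epsilon .
\end{equation}

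\paragraph{Drift.}
Consider epoch $i$, on the event of Lemma~\ref{lem:path}. If $\sum_xb(x)>8R$, then the first part of
Lemma~\ref{lem:barrier} gives $\Gamma_{\pi_i}(Q)\ge1$. Otherwise, Lemma~\ref{lem:dichotomy} and the second part give
$\Gamma_{\pi_i}(Q)\ge K_i/(6R)-15T^2/H$, with $T\le1537R^2$. In both cases
$|\Gamma_{\pi_i}(\hU)-\Gamma_{\pi_i}(Q)|\le2\xi$. The event fails with probability at most $1/N$, and always
$\Gamma_{\pi_i}(\hU)\ge-H$. Hence, for either sign of the rewards,
\begin{equation}\label{eq:drift}
\E\bigl[\Gamma_{\pi_i}(\hU)\mid\cH_i\bigr]\ge\frac{\min\{K_i,1\}}{6R}-\frac{10^8R^4}H\ge\Lambda
\qquad\text{whenever }K_i\ge\kappa .
\end{equation}

\paragraph{Control for all time.}
We use the exponential moment argument of \citet{hajek}. With negative rewards,
$\pi_{i+1}\propto\pi_ie^{-\theta\hU}$. By Lemma~\ref{lem:actor}, $|K_{i+1}-K_i|\le\theta H$, and when
$K_i\ge\kappa$,
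\[
\E[K_{i+1}-K_i\mid\cH_i]\le-\theta\Lambda+\theta^2H^2/8\le-\theta\Lambda/2 .
\]
Let $\alpha:=\Lambda/(2\theta H^2)$ and $\psi:=\Lambda^2/(8H^2)$. When $K_i\ge\kappa$, Hoeffding's lemma gives
\[
\E\bigl[e^{\alpha(K_{i+1}-K_i)}\mid\cH_i\bigr]
\le\exp\bigl(-\alpha\theta\Lambda/2+\alpha^2\theta^2H^2/2\bigr)=e^{-\psi}.
\]
When $K_i<\kappa$, we have $e^{\alpha K_{i+1}}\le e^{\alpha\kappa+\alpha\theta H}\le2e^{\alpha\kappa}$. Therefore
$\E e^{\alpha K_{i+1}}\le e^{-\psi}\E e^{\alpha K_i}+2e^{\alpha\kappa}$, and unrolling,
\[
\E e^{\alpha K_i}\le e^{\alpha K_0-\psi i}+4e^{\alpha\kappa}/\psi .
\]
Since $K_0\le\ln(1/\min_x\pi_0(x))$, the hypothesis on $i$ implies
$i\ge4K_0/(\theta\Lambda)=\alpha K_0/\psi$, so the first term is at most one. By Markov's inequality and
$\Lambda\ge1/H$,
\[
\Pr[K_i>2\kappa]\le5e^{-\alpha\kappa}/\psi\le H^5e^{-\alpha\kappa}.
\]
The bound on $\theta$ in \eqref{eq:params} gives $\alpha\kappa\ge5\ln(H/\delta)$, so this is at most $\delta$.
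The theorem follows from \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
\emph{Collapse.} Call $s^\top W_ia$ the logit of $(s,a)$. If a pair has no counted visit in an epoch, its logit
does not change. If it has a counted visit at step $j$, then $U_{j+1}$ is at least $\eta\cmin$ there, so its
logit increases by an amount between $\Delta:=\theta\eta\cmin/N$ and $\theta H$.

Condition on $\cH_i$, and let $\sigma(s)$ be any action with the largest logit in state $s$. Consider the
actions drawn at counted visits after $(i,0)$, and suppose that they have all agreed with $\sigma$ so far.
The only logit off $\sigma$ which can have increased is that of $x_{i,0}$, and by at most $\theta H$.
At the $v$th such draw in state $s$, at most $N-1$ of the previous $v-1$ have not yet entered the policy from
which the draw is made. The others are spread over at least $(v-N)/N$ epochs. So the logit of $\sigma(s)$ leads
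all others by at least $\Delta(v/N-1)-\theta H$, and the draw agrees with $\sigma$ with conditional
probability at least
\[
\nu_v:=\bigl(1+ke^{\theta H+\Delta-\Delta v/N}\bigr)^{-1}.
\]
Let $\nu:=\bigl(\prod_{v\ge1}\nu_v\bigr)^{|\cS|}>0$. Take the indicator that the first $l$ draws agree with
$\sigma$, and divide it by the product of the factors $\nu_v$ belonging to those draws. This is a submartingale
in $l$ which starts at one, and it is at most $1/\nu$ times the indicator. Hence all of the draws agree with
$\sigma$ with conditional probability at least $\nu$.

Let $L$ be the event that some $\sigma$ is followed at all but finitely many counted visits. We have shown
that $\Pr[L\mid\cH_i]\ge\nu$ for all $i$, so $\Pr[L]=1$ by L\'evy's zero-one law. On $L$, in any state with
infinitely many counted visits, the logit of $\sigma(s)$ diverges and the others are eventually constant.
If $W_0=0$, then the argument applies at $i=0$ to every $\sigma$, and $a_{0,0}$ agrees with $\sigma$ with
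probability $1/k$.

\emph{Repulsion.} Now $\pi_{i+1}\propto\pi_ie^{\theta\hU}$. Lemma~\ref{lem:actor} with $f=-\hU$ and
\eqref{eq:drift} give $|K_{i+1}-K_i|\le\theta H$, and $\E[K_{i+1}-K_i\mid\cH_i]\ge\theta\Lambda$ when
$K_i\ge\kappa$. With $\alpha$ as above, Hoeffding's lemma shows that
$\exp(-2\alpha(K_i-\theta\Lambda i/2))$ is a supermartingale when stopped at the first $i$ with
$K_i<\kappa+\theta\Lambda i/2$. By \eqref{eq:kappa}, $K_0>2\kappa$, so the probability of ever stopping is at most
$e^{-2\alpha\kappa}\le\delta$. If it never stops, then
$\min_x\pi_i(x)\le e^{-K_i}\le e^{-\theta\Lambda i/2}$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:features}]
Following the strategy of \citet{hjt}, we analyze the critic only within a KL ball, and show inductively that
the actor stays there. Let $\cK:=\{\pi:K(\pi)\le\ln k+1\}$. Since $\mo$ is positive, $\cK$ is a compact set of
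positive policies, and it contains $\pi_0$. Unless noted, $O(\cdot)$ and $\Omega(\cdot)$ are uniform over $\cK$,
and depend only on the MDP, the features, and $u$. Let $\tau:=\eta N=n_GuH$.

\paragraph{The mean flow.}
For $\pi\in\cK$, let $q$ solve
\[
\dot q=G\diag(\mu_\pi)(c+\gamma Pq-q),\qquad q_0=0,
\]
on $[0,\tau]$. Let $Q$ be its time average, and $b$ the residual of $Q$. Use the norm
$\|f\|_*^2:=f^\top G^{-1}f$. Since $f^\top\diag(\mu_\pi)(I-\gamma P)f\ge0$ for all $f$, the distance from $q$ to
$(I-\gamma P)^{-1}c$ is nonincreasing, and so $q=O(H)$.

Write $q=\bar q\one+f$ with $\bar q:=\ip wq$, so that $f^\top G^{-1}\one=0$. Then
\[
\tfrac12\bigl(\|f\|_*^2\bigr)'=f^\top\diag(\mu_\pi)(c-Pq/H)-f^\top\diag(\mu_\pi)(I-P)f
\le O(\|f\|_*)-\Omega(\|f\|_*^2).
\]
Here the quadratic form equals $\frac12\sum_{x,y}\mu_\pi(x)P(x,y)(f(x)-f(y))^2$. By irreducibility and
compactness, it is uniformly positive definite on $\{f:\ip wf=0\}$. Thus $f=O(1)$ throughout, and
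$\spn(Q)=O(1)$. Moreover,
\[
n_G\,\bar q'=g-\ip{\mu_\pi}q/H=g-\bar q/H+O(1/H),
\]
so $q_\tau=Hg(1-e^{-u})\one+O(1)$. Integrating the flow gives $\diag(\mu_\pi)b=G^{-1}q_\tau/\tau$, whence
$b=\beta gw/\mu_\pi+O(1/H)$. By Lemma~\ref{lem:barrier},
\[
\Gamma_\pi(Q)\ge c_1K(\pi)-O(1/H),\qquad\text{where }c_1:=\beta(1-\beta)\cmin w_{\min}.
\]

\paragraph{TD follows the flow.}
In this step $H$ is fixed, and constants may depend on it. The function $U_j(s,a):=-s^\top U_{i,j}a$ obeys
$U_{j+1}=U_j+\eta(v_j-B_jU_j)$, where $v_j:=\ell_jG\ve_{x_j}$ and
$B_j:=G\ve_{x_j}(\ve_{x_j}-\gamma\ve_{x_{j+1}})^\top$ are bounded. Since $\eta N=\tau$, the size and the total
variation of $(U_j)_{j\le N}$ are bounded independently of $N$. The stationary means $\bar v$ and $\bar B$ of
$v_j$ and $B_j$ are the coefficients of the flow, $\dot q=\bar v-\bar Bq$.

As $T_\pi$ is bounded on $\cK$, the proof of Lemma~\ref{lem:path}(d) applies to each entry of $v_j$ and $B_j$.
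It shows that with probability $1-O(N^{-2})$, all partial sums of $v_j-\bar v$ and $B_j-\bar B$ are
$O(\sqrt{N\ln N})$. Summation by parts then gives, for all $J\le N$,
\[
U_J=\eta\sum_{j<J}(\bar v-\bar BU_j)+O\bigl(\sqrt{\ln N/N}\bigr).
\]
By Gr\"onwall's inequality, $\hU\to Q$ in probability as $N\to\infty$, uniformly over $\pi\in\cK$ and over
the first pair of the epoch.

\paragraph{Induction.}
With probability tending to one, $\|\hU-Q\|_\infty\le1/H$ in each of the first $t$ epochs for which
$\pi_i\in\cK$. In such an epoch $\spn(\hU)=O(1)$, so Lemma~\ref{lem:actor} and $\theta\le1/H$ give
\[
K_{i+1}\le(1-c_1\theta)K_i+c_2\theta/H
\]
for a constant $c_2$ which does not depend on $H$. If $H\ge c_2/c_1$, then by induction all iterates lie in
$\cK$, and $K_t\le e^{-c_1\theta t}\ln k+c_2/(c_1H)$. For $C'$ large enough, the last part of
Lemma~\ref{lem:actor} gives $\dist(\pi_t)\le\epsilon$.
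\end{proof}

\end{document}
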